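\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
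\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\lfloor m/2\rfloor}

\title{On the number of zero sets and cluster patterns\\ in the solutions of the SLOPE problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules for SLOPE detect the zeros of the solution from the constraints that are tight at the dual optimum. We ask how many different answers there can be for a given $m\times n$ dictionary, and we determine the worst case for every fixed $m\geq2$. As the observation varies, the solution has up to $\Theta(n^m)$ zero sets and up to $\Theta(n^{\lfloor 3m/2\rfloor-1})$ patterns of signs and clusters. More precisely, the largest number of patterns with $k\le m$ clusters is $\Theta(n^{m-1+\min(k,\lfloor m/2\rfloor)})$, and so is the largest number of faces of codimension $k$ of the dual feasible set. This is the product of the classical bounds for the $\ell_1$ and $\ell_\infty$ penalties. For $m\geq 3$ it is attained with unit-norm atoms. We also show that the same order is optimal for $m$-dimensional affine sections of every signed permutahedron with regularly spaced weights, including the OSCAR and Benjamini--Hochberg sequences.
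\end{abstract}

\section{Introduction}

A sparse regression method maps each observation $\by\in\R^m$ to a discrete model, such as a signed subset of the columns of a dictionary $\A\in\R^{m\times n}$. For LASSO, the number of models which can be selected is well understood. The dual feasible set is a polytope with at most $2n$ facets, and the models correspond to its faces \cite{SH}. By the Upper Bound Theorem \cite{McM}, there are $O(n^{\hm})$ of them when $m$ is fixed.

We study the same count for ``Sorted L-One Penalized Estimation'' (SLOPE) \cite{SLOPE}:
\begin{equation}\label{eq:slope}
\min_{\bx\in\R^n}\ \tfrac12\|\by-\A\bx\|_2^2+\lambda\, r_\gamma(\bx),
\qquad r_\gamma(\bx)\triangleq\sum_{k=1}^n\gamma_k|\bx|_{[k]},
\end{equation}
where $\lambda>0$, $|\bx|_{[1]}\geq\dots\geq|\bx|_{[n]}$ are the sorted magnitudes of $\bx$, and
\begin{equation}\label{eq:weights}
\gamma_1>0,\qquad \gamma_1\geq\dots\geq\gamma_n\geq0 .
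\end{equation}
Constant weights give the $\ell_1$ norm, the weights $(1,0,\dots,0)$ give the $\ell_\infty$ norm, and arithmetic progressions give OSCAR \cite{BR}. The model selected by SLOPE is called a \emph{pattern}. It records the signs of the solution, its clusters of equal magnitudes, and the order of these clusters \cite{ST,Pattern}.

Our question comes from the safe screening rules of Elvira and Herzet \cite{EH}; see \cite{LBW,BGH} for earlier screening rules for SLOPE. These authors describe the dual feasible set by $n$ inequalities on sorted correlations, which stand for $3^n-1$ linear inequalities. They then prove a nesting property: the atoms discarded by their test are always those least correlated with the center of the safe sphere. A consequence is that the test has only $O(n^m)$ possible outputs. For LASSO, the same reasoning greatly overestimates the number of zero sets. Does it also do so for SLOPE? How many of the $3^n-1$ inequalities can be irredundant, and how many patterns can occur?

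Several works describe \emph{which} patterns occur. Schneider and Tardivel \cite{ST} identified them, for strictly decreasing positive weights, with the faces of the signed permutahedron met by the row space of $\A$. They also showed that there are at most $m$ nonzero clusters when the solutions are unique. Their approach was extended to polyhedral penalties in \cite{EDA}, and the patterns along a solution path are computed in \cite{DT}. Godland and Kabluchko \cite{GK} counted the faces of generic \emph{projections} of permutahedra, whereas the dual feasible set is a \emph{section}. To our knowledge, the worst-case number of faces of such sections has not been determined.

We show that, for fixed $m\geq 2$, the largest number of patterns with $k\leq m$ clusters has order $n^{\nu(m,k)}$, where
\begin{equation}\label{eq:nu}
\nu(m,k)\triangleq m-1+\min(k,\hm).
\end{equation}
The same holds for the faces of codimension $k$ of the dual feasible set. The table below compares this with the two extreme members of the family. (For $\ell_\infty$, the dual feasible set is the polar of a zonotope with $n$ generators.)
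\begin{center}
\begin{tabular}{lccc}
\hline
 & $\ell_1$ & $\ell_\infty$ & SLOPE, worst case\\
\hline
facets & $O(n)$ & $O(n^{m-1})$ & $\Theta(n^m)$\\
all faces & $O(n^{\hm})$ & $O(n^{m-1})$ & $\Theta(n^{\lfloor3m/2\rfloor-1})$\\
\hline
\end{tabular}
\end{center}
Thus SLOPE interpolates between the two norms, but its worst-case complexity is the \emph{product} of theirs. The upper bound adapts classical arguments of discrete geometry \cite{APS,Sei}. The matching construction is our main contribution.

Sections~\ref{sec:not} and~\ref{sec:concepts} fix the notation and define the quantities to be counted. The results are stated in Section~\ref{sec:main} and proved in Appendices~\ref{app:misc} and~\ref{app:proofs}.

\section{Notations}\label{sec:not}
Bold letters stand for vectors and matrices. The $j$th column, or atom, of $\A$ is $\ba_j$, and $\A_{\setminus\ell}$ is obtained by deleting column $\ell$. We write $\be_p$ for the canonical basis vectors, $\one$ for the all-one vector, $\one_S$ for the indicator vector of a set $S$, $|S|$ for its size, and $\iv ab$ for the integers from $a$ to $b$. We let $\Gamma_q\triangleq\gamma_1+\dots+\gamma_q$ and $\Gamma_0\triangleq0$.

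A \emph{sign vector} is a nonzero element $\bs$ of $\{-1,0,1\}^n$, and $\|\bs\|_0$ is the size of its support. We write $\bs\prec\bs'$ if $\bs\neq\bs'$ and $\bs'$ agrees with $\bs$ on the support of $\bs$. A \emph{$k$-chain} is a sequence $\bs_1\prec\dots\prec\bs_k$ of sign vectors.

\section{Patterns and dual faces: main concepts}\label{sec:concepts}

Every $\bx\neq\zero$ has a unique decomposition
\begin{equation}\label{eq:layer}
\bx=\sum_{l=1}^k\mu_l\bs_l,\qquad \mu_l>0,\qquad \bs_1\prec\dots\prec\bs_k .
\end{equation}
Here $k$ is the number of distinct nonzero magnitudes (clusters) of $\bx$, and $\bs_l$ holds the signs of the $l$ largest clusters. We call this chain the \emph{pattern} of $\bx$; it carries the same information as the pattern of \cite{ST,Pattern}. The pattern of $\zero$ is empty. Note that $\bs_k$ and $\bx$ have the same zeros and that $r_\gamma(\bx)=\sum_l\mu_l\Gamma_{\|\bs_l\|_0}$.

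We absorb $\lambda$ in the weights and allow a linear term in the cost:
\begin{equation}\label{eq:tilted}
\min_{\bx\in\R^n}\ \tfrac12\|\by-\A\bx\|_2^2-\bb\T\bx+r_\gamma(\bx).
\end{equation}
Problem \eqref{eq:slope} is the case $\bb=\zero$. With $\bg(\bu)\triangleq\A\T\bu+\bb$, the dual feasible set is
\begin{equation}\label{eq:U}
\begin{split}
\U&\triangleq\Big\{\bu\in\R^m:\ \sum_{k=1}^q|\bg(\bu)|_{[k]}\leq\Gamma_q\ \text{ for all }q\in\iv1n\Big\}\\
&=\big\{\bu\in\R^m:\ \bs\T\bg(\bu)\leq\Gamma_{\|\bs\|_0}\ \text{ for all sign vectors }\bs\big\}.
\end{split}
\end{equation}
It is the preimage under $\bg$ of the signed permutahedron, that is, of the convex hull of all signed permutations of $\gamma$. We say that $\bs$ is \emph{tight} at $\bu\in\U$ if its inequality in \eqref{eq:U} is an equality.

The subdifferential $\partial r_\gamma(\bx)$ consists of the points $\bg$ of the signed permutahedron with $\bg\T\bx=r_\gamma(\bx)$ \cite[Lemma~A.3]{EH}. Together with \eqref{eq:layer}, this gives
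\begin{equation}\label{eq:opt}
\bg(\bu)\in\partial r_\gamma(\bx)\iff \bu\in\U\text{ and every element of the pattern of $\bx$ is tight at }\bu .
\end{equation}
A vector $\bx$ solves \eqref{eq:tilted} if and only if \eqref{eq:opt} holds for $\bu=\by-\A\bx$. By strict convexity of the squared norm, this residual is the same for all minimizers.

For given $(\A,\bb,\gamma)$, we count the following objects:
\begin{itemize}
\item $N_k$ is the number of $k$-chains which, for some $\by$, are the pattern of a unique minimizer;
\item $Z$ is the number of sets which, for some $\by$, are the zero set of a unique minimizer;
\item $F_k$ is the number of faces of $\U$ of dimension $m-k$.
\end{itemize}
The restriction to unique minimizers is needed: for LASSO with $n$ identical atoms, every subset of $\iv1n$ is the zero set of a minimizer. For almost every $\A$, the minimizer of \eqref{eq:slope} is unique for all $\by$ \cite[Proposition~1]{ST}.

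\section{Worst-case counts for SLOPE}\label{sec:main}

After fixing our assumptions, we give the upper bound and the matching construction. We then consider prescribed weights, and finally return to screening.

\subsection{Working hypotheses}
Throughout, the weights satisfy \eqref{eq:weights} and $\A$ has rank $m\geq2$. A dictionary of smaller rank can be rewritten in an orthonormal basis of its range, which only decreases $m$. Constants in asymptotic statements may depend on $m$ unless we say otherwise.

\subsection{Matching upper and lower bounds}

\begin{theorem}\label{th:upper}
There is a constant $C_m$ such that, for all $n$ and all $(\A,\bb,\gamma)$,
\[
\forall k\in\iv1m:\quad \max(N_k,F_k)\leq C_m\,n^{\nu(m,k)} .
\]
Moreover, $N_k=0$ for $k>m$, and $Z\leq1+3(4\mathrm{e}n/m)^m$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The standard SLOPE problem attains all these orders simultaneously.

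\begin{theorem}\label{th:lower}
Let $n>3m^2$ and $K=\lfloor(n-1)/(3m)\rfloor$. There exist a dictionary $\A\in\R^{m\times n}$ and weights $\gamma_1>\dots>\gamma_n>0$ such that, with $\bb=\zero$,
\begin{equation}\label{eq:lower}
\forall k\in\iv1m:\quad\min(N_k,F_k)\geq K^{m-1}\binom{K}{\min(k,\hm)},
\qquad\text{and}\qquad Z\geq K^m .
\end{equation}
The penalty is the sum of an OSCAR norm and a multiple of the $\ell_\infty$ norm. If $m\geq3$, all atoms have unit norm.
\end{theorem}
Appendix~\ref{app:lower} contains the proof. Summing over $k$, the largest number of patterns is $\Theta(n^{\lfloor3m/2\rfloor-1})$. The dual solution is the projection of $\by$ onto $\U$, a piecewise affine map with one region per face, so the largest number of these regions has the same order. For zero sets the two theorems are also uniform in $m$: when $n>3m^2$, the maximum of $Z^{1/m}$ lies between two absolute multiples of $n/m$.

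The construction rests on a parametric problem over subsets. Given scalars $\alpha_j$ and vectors $\bbeta_j\in\R^{m-1}$ indexed by a finite set $\J$, let
\begin{equation}\label{eq:Phi}
\Phi(S;\bz)\triangleq\sum_{j\in S}(\alpha_j+\bbeta_j\T\bz)+\sum_{l=1}^{|S|}l,
\qquad \bbeta(S)\triangleq\sum_{j\in S}\bbeta_j ,
\end{equation}
for $S\subseteq\J$ and $\bz\in\R^{m-1}$. This is a sum of correlations minus a sum of equally spaced weights. Maximizing it over $S$ is a special case of parametric submodular minimization; see \cite{GGJ} for the one-parameter problem.

\begin{lemma}\label{lem:core}
Let $K\geq m$ and $|\J|=L\triangleq3mK$. One can choose the $\alpha_j$ and $\bbeta_j$, with $\|\bbeta_j\|_2=1$ if $m\geq3$, and a family $\mathcal C$ of chains of sets $\emptyset\neq S_1\subsetneq\dots\subsetneq S_m\subseteq\J$, such that:
\begin{enumerate}
\item[(i)] for every $k\in\iv1m$, the members of $\mathcal C$ have altogether at least $K^{m-1}\binom{K}{\min(k,\hm)}$ distinct subchains of length $k$;
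\item[(ii)] for each member, $\bbeta(S_1),\dots,\bbeta(S_m)$ are affinely independent;
\item[(iii)] for each member, there is a point $\bz$ at which the maximizers of $\Phi(\cdot\,;\bz)$ are exactly $S_1,\dots,S_m$, and at which $|\alpha_j+\bbeta_j\T\bz|\leq2L$ for all $j\in\J$.
\end{enumerate}
\end{lemma}
We prove the lemma in Appendix~\ref{app:core} and describe the idea here. We split $\J$ into $m$ ordered groups and consider the sets made of the first $i_r$ elements of each group $r$. For a suitable choice of the data, $\Phi$ depends on $\bi=(i_1,\dots,i_m)$ only modulo $\one$, and each diagonal $\{\bxi+t\one\}_t$ is optimal for some $\bz$. This gives the factor $K^{m-1}$. We then perturb the data so that $\Phi$ behaves along each diagonal like a polynomial of degree $m$ in $t$, whose lower-order coefficients are controlled by $\bz$. Each diagonal thereby contributes faces of a cyclic polytope \cite{Gale}, which gives the second factor. The difficulty is that a single perturbation, with $O(K)$ parameters, must work for all $K^{m-1}$ diagonals.

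For example, when $m=2$ our choice gives, with $\xi=i_1-i_2$ and $q=i_1+i_2$,
\[
\Phi=-\tfrac12\xi^2+\xi z+\tfrac{\eps}{2}\,q\,(z-\xi)-\tfrac{\eps^2}{4}(q^2+\xi^2).
\]
For small $\eps>0$, each of the quadratically many pairs $(\xi_0,q_0)$ is the unique maximizer at $z=\xi_0+\eps q_0$.

\subsection{Prescribed weights}

In Theorem~\ref{th:lower} we choose the weights. We now show that the sequences used in practice lead to similar counts. Let $n\geq4$ and $n'=\lfloor n/4\rfloor$. We call $\gamma$ \emph{$\kappa$-regular} if, for some $\Delta>0$,
\begin{equation}\label{eq:regular}
\forall k\in\iv{n'}{3n'}:\quad\Delta\leq\gamma_k-\gamma_{k+1}\leq\kappa\Delta .
\end{equation}
Every nonconstant OSCAR sequence is $1$-regular, however close it is to LASSO. If $\gamma_k=\psi(k/n)$, where $\psi$ has a continuous negative derivative on $(0,1)$, then \eqref{eq:regular} holds for large $n$ with $\kappa$ independent of $n$. This covers the Benjamini--Hochberg weights of \cite{SLOPE} at any fixed level.

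\begin{theorem}\label{th:regular}
Let $\gamma$ be $\kappa$-regular and assume that $K\triangleq\lfloor n'/(96m\kappa)\rfloor\geq m$. Then \eqref{eq:lower} holds, with this value of $K$, for some $\A\in\R^{m\times n}$ and $\bb\in\R^n$. The same inequalities hold with $\bb=\zero$ for some dictionary with $m+1$ rows, and for some dictionary with $m+2$ rows and unit-norm atoms. In these two cases, $F_k$ counts the faces of codimension $k$.
\end{theorem}
See Appendix~\ref{app:regular} for the proof. Combining this with Theorem~\ref{th:upper} gives a purely geometric statement.

\begin{corollary}\label{cor:sections}
Fix $m\geq2$ and $\kappa$. For every signed permutahedron in $\R^n$ with $\kappa$-regular weights, the largest number of $(m-k)$-faces of an $m$-dimensional affine section is $\Theta(n^{\nu(m,k)})$ for each $k\in\iv1m$. The constants depend only on $m$ and $\kappa$.
\end{corollary}

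When the weights are prescribed \emph{and} $\bb=\zero$, our bounds do not coincide. For regular weights and $m\geq3$ rows, the largest number of patterns has order between $n^{\lfloor3(m-1)/2\rfloor-1}$ and $n^{\lfloor3m/2\rfloor-1}$. The gap is a factor $n$ for odd $m$ and $n^2$ for even $m$. In particular, the exponent is $3m/2+O(1)$ for every nonconstant OSCAR sequence, against at most $m/2$ for LASSO.

\subsection{Consequence for safe screening}

Let $\bb=\zero$, let the atoms have unit norm, and suppose that the dual solution lies in a ball with center $\bc$ and radius $R$. By \cite[Theorem~4.3]{EH}, the $\ell$th entry of the solution vanishes if
\begin{equation}\label{eq:test}
\forall q\in\iv1n,\ \exists p\in\iv1q:\quad
|\ba_\ell\T\bc|+\sum_{k=p}^{q-1}|\A_{\setminus\ell}\T\bc|_{[k]}<\sum_{k=p}^q\gamma_k-(q-p+1)R .
\end{equation}
The \emph{output} of the test is the set of indices $\ell$ satisfying \eqref{eq:test}.

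\begin{corollary}\label{cor:screen}
For given $(\A,\gamma)$, test \eqref{eq:test} has $O(n^m)$ distinct outputs as $(\bc,R)$ varies. For $m\geq3$ and the instance of Theorem~\ref{th:lower}, there are $K^m$ observations whose solutions have pairwise distinct zero sets. For each of them, the output equals the zero set for every safe ball of small enough radius.
\end{corollary}
The proof is in Appendix~\ref{app:screen}. The count suggested by the nesting property is therefore sharp for SLOPE, up to a constant factor.

\section{Conclusions}
For a fixed number of observations, we determined the worst-case order of the number of zero sets, of patterns with a given number of clusters, and of dual faces of each dimension. These orders are attained by the standard SLOPE problem for suitable weights, and by all regular weights when a linear term is allowed. Two questions remain open. The first is the exact exponent for OSCAR weights without a linear term. The second is the typical count for random dictionaries, about which our finely tuned examples give no information.

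\appendix
\section{Miscellaneous results}\label{app:misc}

\subsection{Exposed chains}
We call a chain $\bs_1\prec\dots\prec\bs_k$ \emph{exposed} if $\A\bs_1,\dots,\A\bs_k$ are linearly independent and, at some $\bu\in\U$, the tight sign vectors are exactly $\bs_1,\dots,\bs_k$.

\begin{lemma}\label{lem:exposed}
Every nonempty subchain of an exposed chain is exposed. If the pattern of $\bx$ is exposed at $\bu$, then $\bx$ is the unique minimizer of \eqref{eq:tilted} for $\by=\A\bx+\bu$. Both $N_k$ and $F_k$ are at least the number of exposed $k$-chains.
\end{lemma}
\begin{proof}
By independence, there is a $\bw$ such that $(\A\bs_l)\T\bw$ equals $0$ on the subchain and $-1$ on the rest of the chain. The subchain is then exposed at $\bu+t\bw$ for small $t>0$.

By \eqref{eq:opt}, $\bx$ is a minimizer for $\by=\A\bx+\bu$. Any minimizer $\bx'$ has the same residual $\bu$. Hence $\A\bx'=\A\bx$ and, again by \eqref{eq:opt}, $\bx'$ lies in the span of the $\bs_l$. Independence gives $\bx'=\bx$.

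Finally, near $\bu$ the set $\U$ is defined by $k$ independent inequalities, so $\bu$ lies in the relative interior of a face of dimension $m-k$. The tight vectors are constant on the relative interior of a face, so distinct chains give distinct faces.
\end{proof}

\subsection{Cells crossed by a convex surface}
Bounds of the following type are classical, see \cite{APS}. We include a proof with an explicit constant.

\begin{lemma}\label{lem:zone}
Let $\K\subseteq\R^D$ be closed and convex, and consider $H\geq D\geq2$ affine hyperplanes. At most $3\cdot2^{D-1}\sum_{j=0}^{D-1}\binom Hj$ open cells of their arrangement contain both a point of $\K$ and a point outside $\K$.
\end{lemma}
\begin{proof}
Pick two such points in each of these cells. A small perturbation of the hyperplanes keeps each chosen point on the same side of each hyperplane. We may therefore assume general position. Let $P$ be the closure of one of the cells to be counted. It is a pointed polyhedron.

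Suppose that no vertex of $P$ is in $\K$. Let $G$ be a face of $P$ of least dimension which meets $\K$; possibly $G=P$. Its affine hull is the intersection of $j\leq D-1$ hyperplanes. The convex set $\K\cap\operatorname{aff}G$ meets $G$ and misses its relative boundary, so it lies in the relative interior of $G$. Hence $\operatorname{aff}G$ determines $G$, and $G$ belongs to at most $2^{D-1}$ cells.

Suppose now that some vertex of $P$ is in $\K$. If all the edges of $P$, bounded or not, were contained in $\K$, we would have $P\subseteq\K$. Since the union of the edges is connected, some edge meets both $\K$ and its complement. Each of the $\binom H{D-1}$ lines of the arrangement meets $\K$ in a closed interval, and so carries at most two such edges. Each edge belongs to $2^{D-1}$ cells. Adding the two cases gives the bound.
\end{proof}

\section{Proofs related to the worst-case counts}\label{app:proofs}

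\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Call the weights \emph{generic} if $\gamma_1>\dots>\gamma_n>0$ and the vectors $\A\bs_l$ are linearly independent for every chain $(\bs_l)_l$ which is tight at some point of $\U$. We bound the face numbers for generic weights and then reduce to that case. If $\U$ is empty, then \eqref{eq:tilted} has no minimizer and there is nothing to prove. Otherwise $\U$ is a polytope, since $\A$ has rank $m$.

\paragraph{Tight vectors are obtained by thresholding.}
Assume that $\gamma$ is generic. Set $\gamma_{n+1}=0$ and $\tau_q=(\gamma_q+\gamma_{q+1})/2>0$. Let $\bs$ be tight at $\bu\in\U$, and write $q=\|\bs\|_0$ and $\bg=\bg(\bu)$. Compare $\bs$ with the vectors obtained by deleting or adding one nonzero entry. Their inequalities in \eqref{eq:U} give $s_jg_j\geq\gamma_q$ if $s_j\neq0$, and $|g_j|\leq\gamma_{q+1}$ if $s_j=0$. Therefore, for all $j$,
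\begin{equation}\label{eq:threshold}
|g_j|\neq\tau_q,\qquad s_j=1\iff g_j>\tau_q,\qquad s_j=-1\iff-g_j>\tau_q .
\end{equation}
In particular, the tight vectors at $\bu$ form a chain, and their normals $\A\bs$ are independent by genericity. It follows that $\U$ is a simple $m$-polytope, and that its $(m-k)$-faces are in bijection with the $k$-chains which are tight at some point of $\U$. There is no such chain for $k>m$.

\paragraph{Short chains.}
In $\R^{m+k}$, with coordinates $(\bu,t_1,\dots,t_k)$, consider the $2nk$ hyperplanes $\pm g_j(\bu)=t_l$. Let a $k$-chain with support sizes $q_1,\dots,q_k$ be tight at $\bu\in\U$. By \eqref{eq:threshold}, the point $(\bu,\tau_{q_1},\dots,\tau_{q_k})$ lies in an open cell, and this cell determines the chain. The point is also on the boundary of $\K=\U\times\R^k$, so the cell meets both $\K$ and its complement. Lemma~\ref{lem:zone} yields
\begin{equation}\label{eq:short}
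F_k\leq3\cdot2^{m+k-1}\sum_{j=0}^{m+k-1}\binom{2nk}{j}=O(n^{m+k-1}).
\end{equation}
For $k=1$, the bound is at most $3\cdot 2^m(2\mathrm{e}n/m)^m=3(4\mathrm{e}n/m)^m$.

\paragraph{Long chains.}
Here we use Seidel's argument \cite{Sei}. Choose a linear function which takes distinct values at the vertices of $\U$. Among the $m$ edges at a vertex, there are $\lceil m/2\rceil$ which all go up or all go down. They span a face of dimension $\lceil m/2\rceil$, of which the vertex is the lowest or the highest point. Hence $F_m\leq2F_{\hm}$. Every face contains a vertex, and every vertex lies in $\binom mk$ faces of dimension $m-k$, so $F_k\leq2\binom mkF_{\hm}$. Together with \eqref{eq:short}, this gives $F_k=O(n^{\nu(m,k)})$ for generic weights.

\paragraph{Arbitrary weights.}
Let $\gamma'=\gamma+\eta$ with $\eta_1>\dots>\eta_n>0$, and mark with a prime the objects attached to $\gamma'$. For each chain with dependent normals, fix a nontrivial relation $\sum_lc_l\A\bs_l=\zero$. This chain can be tight for $\gamma'$ only if
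\[
\sum_lc_l\big(\Gamma'_{\|\bs_l\|_0}-\bb\T\bs_l\big)=0 .
\]
The sizes $\|\bs_l\|_0$ are distinct, so this confines $\eta$ to a hyperplane. There are finitely many chains, so $\gamma'$ is generic for some arbitrarily small $\eta$.

Let $\bx$ be the unique minimizer of \eqref{eq:tilted} for some $\by$. Then $\bx$ is the unique minimizer of the polyhedral convex function $f=r_\gamma-\bb\T(\cdot)$ on $\bx+\ker\A$. Hence there is a $c>0$ such that $f(\bx+\bw)\geq f(\bx)+c\|\bw\|_1$ for all $\bw\in\ker\A$. Moreover, $r_{\gamma'}=r_\gamma+r_\eta$ and $|r_\eta(\bx+\bw)-r_\eta(\bx)|\leq\eta_1\|\bw\|_1$. If $\eta_1<c$, then $\bx$ also minimizes $r_{\gamma'}-\bb\T(\cdot)$ on $\bx+\ker\A$. Fermat's rule gives a $\bu$ with $\bg(\bu)\in\partial r_{\gamma'}(\bx)$. By \eqref{eq:opt}, the pattern of $\bx$ is tight at a point of $\U'$.

We apply this to one representative of each of the finitely many patterns. For small $\eta$ we obtain $N_k\leq F_k'$ for $k\leq m$, and $N_k=0$ for $k>m$. Since the last element of a pattern determines the zero set, we also have $Z\leq1+F_1'$.

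Finally, $\U'$ contains $\U$ and is contained in the dual feasible set for the weights $\gamma+\eta_1\one$. The latter sets are compact and decrease to $\U$ as $\eta_1\downarrow0$, so $\U'\to\U$ in Hausdorff distance. The number of faces of a given dimension is lower semicontinuous on the set of polytopes in $\R^m$, see \cite{EGK} or \cite[Section~5.3]{Gru}. The bound on $F_k'$ therefore passes to $F_k$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\paragraph{The data.}
Let $d=m-1$. Let $\bv_1,\dots,\bv_m\in\R^d$ be the unit vectors pointing to the vertices of a centered regular simplex, and let $v_{r,p}$ be the $p$th coordinate of $\bv_r$. Then $\sum_r\bv_r=\zero$, $\sum_r\bv_r\bv_r\T=\frac md\mathbf I$, and $\bv_r\T\bv_{r'}=-1/d$ for $r\neq r'$. The linear map $\bv(\bi)\triangleq\sum_ri_r\bv_r$ has kernel $\R\one$ and satisfies
\begin{equation}\label{eq:simplex}
d\,\|\bv(\bi)\|_2^2=m\sum_ri_r^2-\Big(\sum_ri_r\Big)^2 .
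\end{equation}
For $m\geq3$ and $p\in\iv1d$, set $\bw_{r,p}=\frac{d}{m(d-1)}(\be_p-v_{r,p}\bv_r)$, which is orthogonal to $\bv_r$. For $m=2$, set $\bw_{r,1}=1/2$. In both cases, $\sum_r\bw_{r,p}=\be_p$. For small $\eps\geq0$, define
\[
\bdelta_r(h)=\sum_{p=1}^d\eps^p\big(h^p-(h-1)^p\big)\bw_{r,p},
\qquad
\varphi_r(h)=-d\sum_{p=1}^d\eps^pv_{r,p}\frac{h^{p+1}}{p+1}-\eps^m\frac{h^m}{m}.
\]
Let $\rho_r(h)=(1-\|\bdelta_r(h)\|_2^2)^{1/2}$ if $m\geq3$, and $\rho_r(h)=1$ if $m=2$. We take $\J=\iv1m\times\iv1{3K}$ and
\[
\alpha_{(r,h)}=-mh+\tfrac d2+\varphi_r(h)-\varphi_r(h-1),
\qquad
\bbeta_{(r,h)}=\rho_r(h)\bv_r+\bdelta_r(h).
\]
The vectors $\bbeta_{(r,h)}$ have unit norm when $m\geq3$.

For $\bi\in\iv0{3K}^m$, let $S(\bi)=\{(r,h)\in\J:h\leq i_r\}$. Summing over $S(\bi)$ gives $\bbeta(S(\bi))=\bv(\bi)+\B(\bi)$, where
\begin{equation}\label{eq:B}
\B(\bi)\triangleq\sum_r\sum_{p=1}^d\eps^pi_r^p\,\bw_{r,p}+\sum_r\sum_{h=1}^{i_r}(\rho_r(h)-1)\bv_r .
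\end{equation}
Since $\sum_{h=1}^i(-mh+d/2)=-mi^2/2-i/2$, identity \eqref{eq:simplex} gives
\begin{equation}\label{eq:PhiS}
\Phi(S(\bi);\bz)=-\tfrac d2\|\bv(\bi)\|_2^2+\bv(\bi)\T\bz+\B(\bi)\T\bz+\sum_r\varphi_r(i_r).
\end{equation}
In the rest of this proof, $m$ and $K$ are fixed and $O(\cdot)$ refers to $\eps\to0$. All integer variables range over finite sets, so one value of $\eps$ will work for all of them.

\paragraph{Selecting a diagonal.}
Fix $\bxi\in\iv1K^{m-1}\times\{0\}$. Let $T_{\bxi}=\iv0{3K-\max_r\xi_r}$, which contains $\iv0{2K}$. First take $\eps=0$ and $\bz=d\,\bv(\bxi)$. The quantity $\alpha_{(r,h)}+\bbeta_{(r,h)}\T\bz$ is strictly decreasing in $h$, so every maximizer of $\Phi(\cdot\,;\bz)$ has the form $S(\bi)$. By \eqref{eq:PhiS},
\[
\Phi(S(\bi);\bz)=\tfrac d2\|\bv(\bxi)\|_2^2-\tfrac d2\|\bv(\bi-\bxi)\|_2^2 .
\]
The maximizers are thus exactly the sets $S(\bxi+t\one)$ with $t\in T_{\bxi}$. These sets are nonempty and nested. By continuity, for small $\eps$ and $\bzeta$, every maximizer at $\bz=d\,\bv(\bxi)+\bzeta$ is one of them. On these sets, \eqref{eq:PhiS} equals a term independent of $t$ plus
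\[
\Psi(t)\triangleq\B_{\bxi}(t)\T\bzeta+E(t),
\]
where
\[
\B_{\bxi}(t)\triangleq\B(\bxi+t\one),
\qquad E(t)\triangleq d\,\B_{\bxi}(t)\T\bv(\bxi)+\sum_r\varphi_r(\xi_r+t).
\]

\paragraph{Expanding along the diagonal.}
Call a scalar or vector function of $\eps$ and $t\in T_{\bxi}$ \emph{negligible} if it has the form $\sum_{p=1}^m\eps^pP_p(t)+O(\eps^{m+1})$, where $P_p$ is a polynomial of degree less than $p$. We claim that
\begin{equation}\label{eq:expansion}
\B_{\bxi}(t)=\sum_{p=1}^d\eps^pt^p\be_p+\text{negligible},
\qquad E(t)=-\eps^mt^m+\text{negligible}.
\end{equation}
The expansion of $\|\bdelta_r(h)\|_2^2$ in $\eps$ starts at order two, and its coefficient of $\eps^p$ is a polynomial in $h$ of degree at most $p-2$. The same holds for $\rho_r(h)-1$, which is a power series in $\|\bdelta_r(h)\|_2^2$ without constant term. Summation over $h\leq\xi_r+t$ raises the degrees by one, so the second term of \eqref{eq:B} is negligible. In the first term, the coefficient of $\eps^pt^p$ is $\sum_r\bw_{r,p}=\be_p$. This proves the first identity.

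Next, since $\sum_rv_{r,p}=0$,
\[
\sum_rv_{r,p}\frac{(\xi_r+t)^{p+1}}{p+1}=t^p\,\be_p\T\bv(\bxi)+(\text{a polynomial of degree less than }p).
\]
The first part of $\sum_r\varphi_r(\xi_r+t)$ therefore cancels $d\,\B_{\bxi}(t)\T\bv(\bxi)$ up to a negligible function, \emph{whatever the value of $\bxi$}. The second part equals $-\eps^mt^m$ up to a negligible function. This proves \eqref{eq:expansion}.

We denote divided differences by square brackets. A divided difference of order $p$ vanishes on polynomials of degree less than $p$ and equals one on $t^p$. For $p\in\iv1m$, it maps negligible functions to $O(\eps^{p+1})$. Hence, for any distinct nodes in $T_{\bxi}$,
\begin{align}
\B_{\bxi}[t_1,\dots,t_{p+1}]&=\eps^p\be_p+O(\eps^{p+1}), & E[t_1,\dots,t_{p+1}]&=O(\eps^{p+1})\quad(1\leq p\leq d),\label{eq:dd1}\\
\B_{\bxi}[t_1,\dots,t_{m+1}]&=O(\eps^{m+1}), & E[t_1,\dots,t_{m+1}]&=-\eps^m+O(\eps^{m+1}).\label{eq:dd2}
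\end{align}

\paragraph{Selecting a chain on the diagonal.}
Choose $\hm$ of the $K$ pairs $\{1,2\},\{3,4\},\dots,\{2K-1,2K\}$, and add the node $0$ if $m$ is odd. Call the resulting nodes $t_1<\dots<t_m$. As in Gale's evenness condition \cite{Gale}, we have $\prod_l(t-t_l)>0$ for every other $t\in T_{\bxi}$.

The equalities $\Psi(t_1)=\dots=\Psi(t_m)$ are equivalent to $\Psi[t_1,\dots,t_{p+1}]=0$ for all $p\in\iv1d$. Take $\eps>0$ and divide the $p$th equation by $\eps^p$. By \eqref{eq:dd1}, this linear system reads $(\mathbf I+O(\eps))\bzeta=O(\eps)$, so it has a solution $\bzeta=O(\eps)$. For this $\bzeta$ and every other $t\in T_{\bxi}$, Newton's interpolation formula and \eqref{eq:dd2} give
\[
\Psi(t)-\Psi(t_1)=\Psi[t_1,\dots,t_m,t]\prod_{l=1}^m(t-t_l)=-\eps^m(1+O(\eps))\prod_{l=1}^m(t-t_l)<0
\]
when $\eps$ is small. The maximizers at $\bz=d\,\bv(\bxi)+\bzeta$ are thus exactly the sets $S_l=S(\bxi+t_l\one)$. We let $\mathcal C$ consist of all chains obtained in this way.

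\paragraph{Verification of (i)--(iii).}
At $\eps=0$ we have $|\alpha_j|\leq L$ and $|d\,\bv_r\T\bv(\bxi)|=|m\xi_r-\sum_{r'}\xi_{r'}|\leq L/3$. The bound in (iii) follows for small $\eps$.

By \eqref{eq:dd1}, the $d$ vectors $\B_{\bxi}[t_1,\dots,t_{p+1}]$ are linearly independent. They are linear combinations of the $d$ differences $\bbeta(S_l)-\bbeta(S_1)=\B_{\bxi}(t_l)-\B_{\bxi}(t_1)$, $l\geq2$. This proves (ii).

There are $K^{m-1}$ choices of $\bxi$, and their diagonals are disjoint because $\xi_m=0$. On one diagonal and for $k\leq\hm$, the smaller nodes of any $k$ pairs define a subchain, which gives $\binom Kk$ subchains. For $k>\hm$, take the smaller nodes of any $\hm$ pairs and complete them with other nodes of the same chain. The resulting subchain determines the pairs, which gives $\binom K{\hm}$ subchains. This proves (i). \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

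Since $K\geq m$, we may apply Lemma~\ref{lem:core}. Fix a point $\bz$ as in (iii) for each member of $\mathcal C$. We enlarge $\J$ to $n-1$ indices. Each new index gets a unit vector $\bbeta_j$ and a value $\alpha_j$ so negative that it belongs to no maximizer at these finitely many points. Then choose $C>n$ such that $C+\alpha_j+\bbeta_j\T\bz>0$ for all $j$ at all these points.

We index the atoms by $\{0\}\cup\J$. For large $M$, let $\theta_j=(C+\alpha_j)/M$ and
\[
\ba_0=\begin{pmatrix}1\\ \zero\end{pmatrix},\qquad
\ba_j=\begin{pmatrix}\theta_j\\ (1-\theta_j^2)^{1/2}\bbeta_j\end{pmatrix},\qquad
\gamma=(M,\,C-1,\,C-2,\,\dots,\,C-n+1).
\]
The weights have the announced form, and the atoms have unit norm if $m\geq3$. Write $\bu=(M+\sigma,\bz)$. Then $\ba_0\T\bu=M+\sigma$ and $\ba_j\T\bu=C+\alpha_j+\bbeta_j\T\bz+O(1/M)$, where the error is an affine function of $(\sigma,\bz)$ with coefficients $O(1/M)$. In the same sense, for every $S\subseteq\J$,
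\begin{equation}\label{eq:transfer}
\one_{\{0\}\cup S}\T\A\T\bu-\Gamma_{|S|+1}=\sigma+\Phi(S;\bz)+O(1/M).
\end{equation}

Consider a member $(S_l)_l$ of $\mathcal C$. The $m$ equations $\sigma+\Phi(S_l;\bz)=0$ in $(\sigma,\bz)$ have rows $(1,\bbeta(S_l)\T)$, so they form a nonsingular system by (ii). By (iii), we have $\sigma+\Phi(S;\bz)<0$ at its solution for every other $S$. For large $M$, there is consequently a nearby point at which \eqref{eq:transfer} vanishes for $S_1,\dots,S_m$ and is negative for every other $S$. The rows of the perturbed system are the vectors $\A\one_{\{0\}\cup S_l}$, and they remain independent.

At this point, all correlations $\ba_j\T\bu$ are positive. A sign vector $\bs$ with a negative entry thus gives a strictly smaller value than $|\bs|$. For a nonempty $S\subseteq\J$, the value $\one_S\T\A\T\bu$ stays bounded as $M\to\infty$, whereas $\Gamma_{|S|}\geq M$. Hence $\bu\in\U$, and the chain $(\one_{\{0\}\cup S_l})_l$ is exposed.

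One value of $M$ works for all members of $\mathcal C$. Property (i) and Lemma~\ref{lem:exposed} give the bounds on $N_k$ and $F_k$. The exposed $1$-chains so obtained are at least $K^m$ distinct indicator vectors, so $Z\geq K^m$. \qed

\subsection{Proof of Theorem~\ref{th:regular}}\label{app:regular}

Multiplying $\gamma$ and $\bb$ by the same positive number only rescales $\U$, so we may assume $\kappa\Delta=1/4$. With $L=3mK$, the definition of $K$ gives
\begin{equation}\label{eq:room}
n'\Delta\geq8L,\qquad n'\geq32L .
\end{equation}
We first use constant coordinates of $\bg$ to simulate equally spaced weights. We then insert the data of Lemma~\ref{lem:core}.

\paragraph{Simulating equally spaced weights.}
Let $n_0=2n'$ and $C=\gamma_{n_0}+\frac12$. For $l\in\iv1L$, let
\[
\omega_l=C-l,\qquad I_l=\{k:\ \omega_l-\tfrac12\leq\gamma_k<\omega_l+\tfrac12\},\qquad n_l=|I_l| .
\]
Since $\gamma_{n_0}-\gamma_{3n'}\geq8L$, the blocks $I_l$ are consecutive intervals, starting at $n_0+1$ and ending before $3n'$. The gaps there are at most $1/4$, so each block has a weight strictly above $\omega_l$ and a weight strictly below it. Let $V_l=(\omega_l,f_l,\dots,f_l)\in\R^{n_l}$, where $f_l$ is chosen so that the entries sum to $\sum_{k\in I_l}\gamma_k$. We call the $n_l-1$ copies of $f_l$ the \emph{fillers} of block $l$.

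Let $D(q)$ be the sum of the $q$ largest weights of block $l$ minus the sum of the $q$ largest entries of $V_l$. We claim that $D(q)>0$ for $0<q<n_l$. If $\omega_l\geq f_l$, then $D$ is concave on $\iv1{n_l}$, with $D(1)>0$ and $D(n_l)=0$. If $\omega_l<f_l$, then $D$ is concave on $\iv0{n_l-1}$, with $D(0)=0$ and $D(n_l-1)=\omega_l-\min_{k\in I_l}\gamma_k>0$. The claim follows in both cases.

Taking $q=1$ and $q=n_l-1$ shows that the entries of $V_l$ lie strictly between the extreme weights of block $l$. In particular, they exceed those of $V_{l+1}$. Therefore any $q$ entries of $(V_1,\dots,V_L)$ sum to at most $\Gamma_{n_0+q}-\Gamma_{n_0}$, with equality exactly when they make up $V_1,\dots,V_l$ for some $l\geq0$. Let $Y_l$ be the set of fillers of the first $l$ blocks, and let $f(Y)$ be the sum of a set $Y$ of fillers. For all $l\in\iv0L$ and all $Y$, we obtain
\begin{equation}\label{eq:fillers}
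\sum_{i=1}^l\omega_i+f(Y)\leq\Gamma_{n_0+l+|Y|}-\Gamma_{n_0},
\quad\text{with equality if and only if }Y=Y_l .
\end{equation}

\paragraph{The instance.}
Since $n_0+\sum_ln_l<3n'$, we can split the $n$ indices into four classes:
\begin{itemize}
\item a set $X_0$ of $n_0$ indices, with $\ba_j=(1,\zero)$ and $b_j=0$;
\item the $L$ indices $\J$ of Lemma~\ref{lem:core}, with $\ba_j=(0,\bbeta_j)$ and $b_j=C+\alpha_j$;
\item one index per filler, with $\ba_j=\zero$ and $b_j$ equal to the value of the filler;
\item the remaining indices, with $\ba_j=\zero$ and $b_j=0$.
\end{itemize}
Take a member $(S_l)_l$ of $\mathcal C$ and its point $\bz$, and let $\Phi^\star=\max_S\Phi(S;\bz)$. The empty set is not a maximizer, so (iii) gives $0<\Phi^\star\leq3L^2$. Set
\[
\theta=(\Gamma_{n_0}-\Phi^\star)/n_0,\qquad \bu=(\theta,\bz),\qquad \bg=\bg(\bu).
\]
The first $n'$ weights are at least $\gamma_{n_0}+n'\Delta$. By \eqref{eq:room},
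\[
\theta\geq\gamma_{n_0}+4L-3L^2/n_0>C+2L .
\]
The entries of $\bg$ on $\J$ lie in $[C-2L,C+2L]$, where $C>8L$, and the fillers lie in $(0,\gamma_{n_0})$. Thus $\bg$ is positive on the first three classes, and its entries on $X_0$ are strictly the largest.

For each size, a set $X$ which maximizes $\one_X\T\bg$ is therefore contained in $X_0$ or contains $X_0$. It suffices to examine such sets. If $\emptyset\neq X\subseteq X_0$, then $\one_X\T\bg<|X|\Gamma_{n_0}/n_0\leq\Gamma_{|X|}$. If $X=X_0\cup S\cup Y$, with $S\subseteq\J$ and $Y$ a set of fillers, then \eqref{eq:fillers} with $l=|S|$ gives
\[
\one_X\T\bg-\Gamma_{|X|}\leq-\Phi^\star+\sum_{j\in S}(C+\alpha_j+\bbeta_j\T\bz)-\sum_{i=1}^{|S|}\omega_i=\Phi(S;\bz)-\Phi^\star\leq0 .
\]
Equality holds throughout exactly when $S$ is one of the $S_l$ and $Y=Y_{|S|}$. Adding indices of the fourth class leaves $\one_X\T\bg$ unchanged and increases $\Gamma_{|X|}$ by at least $\gamma_{3n'}>0$. A negative sign on the first three classes strictly decreases $\bs\T\bg$.

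Hence $\bu\in\U$, and the tight vectors are exactly the indicators of the nested sets $X_0\cup S_l\cup Y_{|S_l|}$. Their images under $\A$ are the vectors $(n_0,\bbeta(S_l))$, which are independent by (ii). The chain is exposed, and \eqref{eq:lower} follows from (i) and Lemma~\ref{lem:exposed}.

\paragraph{Removing the linear term.}
Append the row $\bb\T$ to $\A$, drop the linear term, and replace $\bu$ by $(\bu,1)$. This preserves $\bg$ and the independence of the normals, so the same chains are exposed. Next, scale the dictionary so that all atoms have norm at most one, and scale the dual points inversely. Append one more row which brings all norms to one, and a zero coordinate to the dual points. The chains are still exposed. \qed

\subsection{Proof of Corollary~\ref{cor:screen}}\label{app:screen}

By \cite[Lemma~4.5]{EH}, if \eqref{eq:test} holds for $\ell$, then it holds for every $\ell'$ with $|\ba_{\ell'}\T\bc|\leq|\ba_\ell\T\bc|$. The output therefore has the form $\{j:|\ba_j\T\bc|<\tau\}$, where $\tau$ can be chosen different from all the $\pm\ba_j\T\bc$. Such a set is determined by the cell of $(\bc,\tau)$ in an arrangement of at most $2n$ linear hyperplanes in $\R^{m+1}$. There are at most $2\sum_{j=0}^m\binom{2n-1}{j}=O(n^m)$ cells \cite{Cover}.

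Now let $\bs$ be one of the $K^m$ exposed indicator vectors of Appendix~\ref{app:lower}, and let $\bu\in\U$ be a point at which only $\bs$ is tight. For $\by=\A\bs+\bu$, the unique minimizer is $\bs$ and the dual solution is $\bu$. Let $\ell$ be a zero of $\bs$. For $\bc=\bu$ and $p=1$, the left-hand side of \eqref{eq:test} is the maximum of $(\bs')\T\A\T\bu$ over the sign vectors with $\|\bs'\|_0=q$ and $s'_\ell\neq0$. None of these is tight, so this maximum is strictly less than $\Gamma_q$. By continuity, \eqref{eq:test} holds whenever $\|\bc-\bu\|_2\leq R$ and $R$ is small enough. Since the test is safe, it holds for no index in the support of $\bs$. \qed

\end{document}
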